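# Output-Feedback Synthesis with Constant Controller Matrices for Aperiodic Impulsive Systems: Exact Convex Criteria and a Cubic Order Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H_\infty$ output-feedback design for linear impulsive systems under a range dwell-time condition, with performance certified by clock-dependent quadratic storage functions. For controllers with constant matrices and unrestricted order, we give convex synthesis conditions that are necessary and sufficient. They form a linear operator inequality in general, and clock-dependent linear matrix inequalities (LMIs) if the measurements are sampled. We then determine the required controller order for plants of order $n$ that are measured and actuated only at the jumps. Order $n(n^2+n+6)/2$ always achieves any certifiable bound up to the factor $2/\sqrt3$. With orders below $(1/216-o(1))n^3$, the loss can be arbitrarily large, even in terms of the true energy gain. With continuous actuation, no order guarantees a finite loss factor, already for $n=1$.

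## 1. Introduction

Impulsive systems are a standard model for control loops with aperiodic sampling; see the survey by Hetel et al. (2017). The clock-dependent LMIs of Briat (2013) make their analysis convex. On this basis, Holicki and Scherer (2020) characterized the existence of stabilizing output-feedback controllers whose matrices vary with the time since the last jump. These controllers have the order of the plant.

Impulsive LTI controllers, which have constant flow and jump matrices, are simpler to implement. For them, Holicki and Scherer (2020) obtained only sufficient conditions, and their example shows a gap between the two designs. Such a gap could be caused by the relaxation, by the controller order, or by the constancy of the matrices itself. We separate these three effects for the $H_\infty$ problem.

- **The relaxation can be avoided.** If the order is free, the existence of an LTI controller that satisfies the closed-loop analysis LMIs is equivalent to a convex condition (Theorem 3). For sampled measurements, it suffices to keep two variables constant in the LMIs for clock-dependent design (Theorem 4).
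- **Cubic order is sufficient.** Suppose that the controller is attached only to the jump channels. Then every bound certifiable with some LTI controller is certifiable, up to the factor $2/\sqrt3$, with one of order $n(n^2+n+6)/2$ (Theorem 5). This order does not depend on the plant data or on the dwell-time range.
- **Cubic order is necessary.** For the same class of plants, no finite factor can be guaranteed with orders below $(1/216-o(1))n^3$ (Theorem 7). In particular, any method that returns LTI controllers of the order of the plant can be arbitrarily conservative.

The last statement contrasts with standard $H_\infty$ control, where the plant order always suffices (Gahinet and Apkarian, 1994).

Sufficient design conditions for aperiodically sampled loops with time-invariant controllers are given, e.g., by Suplin et al. (2007) and Merco et al. (2022), and for purely discrete-time controllers by Schwarzmann and Lunze (2026). Geromel et al. (2019) use differential LMIs for sampled-data design. Exact results are available for other information patterns. Mirkin (2017) treats the sampler and the hold as design variables. Blanchini et al. (2009) and Alves Lima et al. (2025) characterize stabilizability of switched systems by controllers that are nonlinear or scheduled by the switching signal. We are not aware of earlier exact $H_\infty$ criteria, or of matching order bounds, for impulsive LTI controllers.

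Our synthesis conditions combine lifting (Bamieh and Pearson, 1992), purified outputs (Ben-Tal et al., 2006), and the parameter transformation of Masubuchi et al. (1998) and Scherer (1996). The upper order bound rests on a polynomial variant of the completion problem of Parrott (1978). The lower bound uses Riesz products (Zygmund, 1959).

**Outline.** Section 2 states the analysis conditions and their lifted form. Section 3 contains the synthesis criteria. Section 4 deals with the controller order, and Section 5 gives two examples. The longer proofs are in the appendix.

**Notation.** $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, and $|x|_P^2:=x^TPx$. Hilbert spaces are real, and adjoints carry a star. We write $(f*g)(\tau):=\int_0^\tau f(\tau-t)g(t)\,dt$. The symbol $\bullet$ marks blocks that follow by symmetry or are irrelevant.

## 2. Analysis

Fix $0<T_{\min}<T_{\max}$. We consider impulse instants $0=t_0<t_1<\dots$ with

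$$t_k-t_{k-1}\in\mathbb T:=[T_{\min},T_{\max}]\quad\text{for all }k\ge1, \tag{1}$$

and the clock $\theta(t):=t-t_k$ for $t\in[t_k,t_{k+1})$. Our closed-loop systems have the form

$$\begin{pmatrix}\dot x\\ z\end{pmatrix}=\begin{pmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{pmatrix}\begin{pmatrix}x\\ w\end{pmatrix},\qquad
\begin{pmatrix}x(t_k)\\ z_J(k)\end{pmatrix}=\begin{pmatrix}\mathcal A_J&\mathcal B_J\\ \mathcal C_J&\mathcal D_J\end{pmatrix}\begin{pmatrix}x(t_k^-)\\ w_J(k)\end{pmatrix}. \tag{2}$$

The flow and jump matrices may depend continuously on $\theta(t)$ and $\theta(t_k^-)$, respectively. The *energy gain* of (2) is the induced $L_2\times\ell_2$ norm of $(w,w_J)\mapsto(z,z_J)$ for $x(0)=0$, in the worst case over all sequences with (1).

We say that (2) has *level* $\gamma>0$ if there is a positive definite $C^1$ function $\mathcal X$ on $[0,T_{\max}]$ with

$$\begin{pmatrix}\dot{\mathcal X}+\mathcal A^T\mathcal X+\mathcal X\mathcal A&\mathcal X\mathcal B&\mathcal C^T\\ \bullet&-I&\mathcal D^T\\ \bullet&\bullet&-\gamma^2I\end{pmatrix}\prec0\quad\text{on }[0,T_{\max}], \tag{3a}$$

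$$(\bullet)^T\begin{pmatrix}\mathcal X(0)&0\\0&\gamma^{-2}I\end{pmatrix}\begin{pmatrix}\mathcal A_J&\mathcal B_J\\ \mathcal C_J&\mathcal D_J\end{pmatrix}\prec\begin{pmatrix}\mathcal X&0\\0&I\end{pmatrix}\quad\text{on }\mathbb T. \tag{3b}$$

These are the conditions of Briat (2013) with performance channels added. By the usual dissipation argument, they imply exponential stability and an energy gain of at most $\gamma$. As in Holicki and Scherer (2020), exactness of a synthesis condition always refers to these inequalities.

Consider one flow interval of length $h\in\mathbb T$ followed by a jump. We collect the signals as $\hat w:=(w|_{[0,h]},w_J)$ and $\hat z:=(z|_{[0,h]},z_J)$. Then (2) defines lifted operators $\mathcal T(h):(x,\hat w)\mapsto(x^+,\hat z)$, where $x$ is the initial state and $x^+$ is the state after the jump. Any family of operators of this type is called *$\gamma$-contractive* if there are $P\succ0$ and $\vartheta\in(0,1)$ with

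$$|x^+|_P^2+\gamma^{-2}\|\hat z\|^2\le\vartheta^2\big(|x|_P^2+\|\hat w\|^2\big)\quad\text{for all }h\in\mathbb T,\ x,\ \hat w. \tag{4}$$

**Lemma 1.**

*(a) System (2) has level $\gamma$ if and only if its lifted family is $\gamma$-contractive.*

*(b) Let $\widetilde{\mathcal T}(h)$ be uniformly bounded and let $J$ be a constant matrix. If $\widetilde{\mathcal T}(h)\operatorname{diag}(J,I)$ is $\gamma$-contractive, then so is $\operatorname{diag}(J,I)\widetilde{\mathcal T}(h)$.*

Part (a) is a version of the finite-horizon bounded real lemma; see Khargonekar et al. (1991). Part (b) applies if the state after each jump is a fixed linear function $Ja$ of some vector $a$. It then suffices to verify (4) for the recursion in $a$.

## 3. Synthesis

We consider a plant of order $n$ with constant matrices,

$$\begin{pmatrix}\dot x\\ z\\ y\end{pmatrix}=\begin{pmatrix}A&G&B\\ H&D&E\\ C&F&0\end{pmatrix}\begin{pmatrix}x\\ w\\ u\end{pmatrix},\qquad
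\begin{pmatrix}x(t_k)\\ z_J(k)\\ y_J(k)\end{pmatrix}=\begin{pmatrix}A_J&G_J&B_J\\ H_J&D_J&E_J\\ C_J&F_J&0\end{pmatrix}\begin{pmatrix}x(t_k^-)\\ w_J(k)\\ u_J(k)\end{pmatrix}, \tag{5}$$

in which any channel may be absent. An *LTI controller* of order $n_c$ is a system

$$\begin{pmatrix}\dot x_c\\ u\end{pmatrix}=\begin{pmatrix}A^c&B^c\\ C^c&D^c\end{pmatrix}\begin{pmatrix}x_c\\ y\end{pmatrix},\qquad
\begin{pmatrix}x_c(t_k)\\ u_J(k)\end{pmatrix}=\begin{pmatrix}A^c_J&B^c_J\\ C^c_J&D^c_J\end{pmatrix}\begin{pmatrix}x_c(t_k^-)\\ y_J(k)\end{pmatrix} \tag{6}$$

with constant matrices and $x_c(t)\in\mathbb R^{n_c}$. It *achieves level $\gamma$* if the closed loop has level $\gamma$.

### 3.1 General Plants

Lifting (5) gives $h$-dependent operators with

$$x^+=\hat Ax+\hat G\hat w+\hat B\hat u,\qquad \hat z=\hat Hx+\hat D\hat w+\hat E\hat u,\qquad \hat e=\hat Cx+\hat F\hat w. \tag{7}$$

Here $\hat u=(u,u_J)$, and $\hat e=(e,e_J)$ is the measurement with the effect of $u$ removed:

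$$e:=y-Cx_m,\qquad e_J:=y_J-C_Jx_m(h),\qquad \dot x_m=Ax_m+Bu,\quad x_m(0)=0 .$$

Let $\mathcal Q_p$ be the vector space of all families $\mathsf Q(h):(\xi,\hat e)\mapsto(\xi^+,\hat u)$, with $\xi,\xi^+\in\mathbb R^p$, of the form

$$\begin{aligned}u(\tau)&=Q_{11}(\tau)\xi+(Q_{12}*e)(\tau)+Re(\tau),\\
\begin{pmatrix}\xi^+\\ u_J\end{pmatrix}&=Q_{21}(h)\xi+(Q_{22}*e)(h)+R_Je_J.\end{aligned} \tag{8}$$

The function $Q=(Q_{ij})$ is continuous on $[0,T_{\max}]$, and $R,R_J$ are constant. Thus the stored vector $\xi$ may be processed with arbitrary clock dependence, while new measurements enter in a time-invariant way. This describes what LTI controllers can do.

**Lemma 2.** *Some LTI controller achieves level $\gamma$ if and only if, for some $p$ and some $\mathsf Q\in\mathcal Q_p$, the interconnection of (7) and (8), with state $(x,\xi)$, is $\gamma$-contractive.*

**Proof.** Substitute $y=e+Cx_m$ and $y_J=e_J+C_Jx_m(h)$ in (6). Over one interval we obtain an LTI system with state $(x_c,x_m)$, initial state $(\xi,0)$ and input $e$. Variation of constants gives (8), so necessity follows from Lemma 1(a).

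Conversely, contractivity is preserved under small uniform perturbations of $Q$. By the Weierstrass theorem we may assume that $Q$ is a polynomial. It then has a realization $Q_{ij}(\tau)=C_ie^{A_q\tau}B_j$. Consider the LTI controller with flow

$$\dot x_q=A_qx_q+B_2(y-Cx_m),\qquad \dot x_m=Ax_m+Bu,\qquad u=C_1x_q+R(y-Cx_m).$$

At a jump it computes $(\xi^+,u_J)=C_2x_q+R_J(y_J-C_Jx_m)$ and resets $(x_q,x_m)$ to $(B_1\xi^+,0)$. Started in $(B_1\xi,0)$, it acts as (8). Lemma 1 with $J(x,\xi):=(x,B_1\xi,0)$ completes the proof. ∎

The class (8) is invariant under the convexifying parameter transformation, when the latter is applied to the lifted system. This leads to our first main result.

**Theorem 3.** *Some LTI controller achieves level $\gamma$ for (5) if and only if there exist $X,Y\in\mathbb S^n$, $\left(\begin{smallmatrix}\hat K&\hat L\\ \hat M&\hat N\end{smallmatrix}\right)\in\mathcal Q_n$ and $\varepsilon>0$ with*

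$$\begin{pmatrix}\operatorname{diag}(\mathbf X,I)&\mathbf T(h)^*\\ \mathbf T(h)&\operatorname{diag}(\mathbf X,\gamma^2I)\end{pmatrix}\succeq\varepsilon I\quad\text{for all }h\in\mathbb T. \tag{9}$$

*Here $\mathbf X:=\left(\begin{smallmatrix}Y&I\\ I&X\end{smallmatrix}\right)$ and*

$$\mathbf T:=\begin{pmatrix}\hat AY&\hat A&\hat G\\ 0&X\hat A&X\hat G\\ \hat HY&\hat H&\hat D\end{pmatrix}+\begin{pmatrix}0&\hat B\\ I&0\\ 0&\hat E\end{pmatrix}\begin{pmatrix}\hat K&\hat L\\ \hat M&\hat N\end{pmatrix}\begin{pmatrix}I&0&0\\ 0&\hat C&\hat F\end{pmatrix}.$$

Inequality (9) is affine in all decision variables and in $\gamma^2$. Polynomial kernels in (8) suffice. If $w$ and $z$ are absent, (9) is a matrix inequality with the single parameter $h$. This includes the stabilization problem for which Holicki and Scherer (2020) give a sufficient condition.

### 3.2 Plants with Sampled Measurements

If $y$ is absent, no convolution terms occur. We then obtain ordinary clock-dependent LMIs, also with continuous control and performance channels.

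**Theorem 4.** *Suppose that $y$ is absent in (5). Some LTI controller achieves level $\gamma$ if and only if there exist symmetric $C^1$ functions $X,Y$, continuous functions $K,M,K_J,M_J$ and **constant** matrices $L_J,N_J$ with*

$$\mathbf X\succ0,\qquad\begin{pmatrix}\mathbf Z+\mathbf A+\mathbf A^T&\mathbf B&\mathbf C^T\\ \bullet&-I&D^T\\ \bullet&\bullet&-\gamma^2I\end{pmatrix}\prec0\quad\text{on }[0,T_{\max}], \tag{10a}$$

$$\begin{pmatrix}\operatorname{diag}(\mathbf X,I)&\mathbf T_J^T\\ \mathbf T_J&\operatorname{diag}(\mathbf X(0),\gamma^2I)\end{pmatrix}\succ0\quad\text{on }\mathbb T. \tag{10b}$$

*Here $\mathbf X:=\left(\begin{smallmatrix}Y&I\\ I&X\end{smallmatrix}\right)$, $\mathbf Z:=\operatorname{diag}(-\dot Y,\dot X)$,*

$$\mathbf A:=\begin{pmatrix}AY+BM&A\\ K&XA\end{pmatrix},\qquad\mathbf B:=\begin{pmatrix}G\\ XG\end{pmatrix},\qquad\mathbf C:=\begin{pmatrix}HY+EM&H\end{pmatrix},$$

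$$\mathbf T_J:=\begin{pmatrix}A_JY&A_J&G_J\\ 0&X(0)A_J&X(0)G_J\\ H_JY&H_J&D_J\end{pmatrix}+\begin{pmatrix}0&B_J\\ I&0\\ 0&E_J\end{pmatrix}\begin{pmatrix}K_J&L_J\\ M_J&N_J\end{pmatrix}\begin{pmatrix}I&0&0\\ 0&C_J&F_J\end{pmatrix}.$$

With clock-dependent $L_J$ and $N_J$, this is the $H_\infty$ version of Theorem 3 in Holicki and Scherer (2020). The constancy of these two variables is therefore the whole price of constant controller matrices. No slack variables or line searches are needed.

## 4. Application to Sampled-Data Systems

We say that (5) is of *sampled-data type* if both $u$ and $y$ are absent. The performance channels remain arbitrary. This class contains all LTI plants with an aperiodic sampler and a synchronized zero-order hold, once the held input is included in the state.

The approximation argument in Lemma 2 gives no bound on the controller order. For this class of plants, the following result does.

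**Theorem 5.** *Let (5) be of sampled-data type. If some LTI controller achieves level $\gamma$, then an LTI controller of order $n(n^2+n+6)/2$ achieves level $2\gamma/\sqrt3$.*

The proof is constructive. For each $h$, choosing $Q_{21}(h)$ in (8) amounts to completing an operator matrix $\left(\begin{smallmatrix}?&b\\ c&d\end{smallmatrix}\right)$ to a contraction. The classical solution $-bd^*(I-dd^*)^{-1}c$ (Parrott, 1978; Davis et al., 1982) involves an $h$-dependent inverse, which an LTI flow cannot generate in general. After rescaling $Y$, products of three factors are enough, owing to the next inequality.

**Lemma 6.** *Let $\kappa:=\sqrt3/2$ and $\vartheta>0$. Let $b,c,d$ be bounded Hilbert space operators with $\|\binom bd\|\le\vartheta$ and $\|(c\ \ d)\|\le\vartheta$. For vectors $\eta_1,v_2,v$, put $q:=\vartheta^{-2}d^*(c\eta_1+2dv_2)$ and*

$$o_1:=b(v-\kappa q),\qquad o_2:=d\big(\tfrac12v+3\kappa v_2-2\kappa q\big),\qquad o_3:=c\eta_1+\tfrac12dv_2+\kappa dv .$$

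*Then $\|o_1\|^2+\|o_2\|^2+\|o_3\|^2\le\vartheta^2(\|\eta_1\|^2+\|v_2\|^2+\|v\|^2)$.*

The exponent three in Theorem 5 cannot be lowered, even if we accept an arbitrarily large loss and drop the requirement of a certificate.

**Theorem 7.** *Let $m\ge3$ be odd and $n:=6m+9$. For every range $\mathbb T$ and every $\Lambda>0$, there is a plant of sampled-data type and order $n$, with scalar $u_J,y_J,w_J,z_J$ and no other channels, such that*

*(a) some LTI controller achieves level $1$, and*

*(b) every LTI controller of order $n_c<m(m+1)(m+2)-n$ leads to an energy gain larger than $\Lambda$.*

For $m=3$ we get plants of order $27$ for which all controllers of order at most $32$ fail. These plants reset their internal states, so we do not claim the lower bound for the subclass of zero-order-hold systems.

Let $n_*(n)$ be the least order for which there is a finite $\Lambda$ with the following property. Whenever an LTI controller achieves level $\gamma$ for a plant of sampled-data type and order $n$, one of order at most $n_*(n)$ achieves level $\Lambda\gamma$.

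**Corollary 8.** *As $n\to\infty$,*

$$\big(\tfrac1{216}-o(1)\big)n^3\le n_*(n)\le\big(\tfrac12+o(1)\big)n^3 .$$

**Proof.** The upper bound is Theorem 5. For the lower bound, use Theorem 7 with the largest odd $m$ such that $6m+9\le n$, and append decoupled states that are reset to zero. ∎

## 5. Examples

**Constant matrices can be restrictive at every order.** Let $\dot x_1=0$, $\dot x_2=x_2$ and

$$x_1(t_k)=x_2(t_k)=w_J(k),\qquad y_J(k)=x_2(t_k^-),\qquad z_J(k)=x_1(t_k^-)+u_J(k).$$

The clock-dependent law $u_J=-e^{-\theta(t_k^-)}y_J$ gives $z_J=0$. With an LTI controller, a unit impulse $w_J(1)=1$ produces $z_J(2)=1+D_J^ce^{t_2-t_1}$. The energy gain is therefore at least $\tanh((T_{\max}-T_{\min})/2)$. So the constancy of $(L_J,N_J)$ in Theorem 4 cannot be dropped.

**With continuous actuation there is no order bound.** For $\varepsilon>0$, consider the first-order plant

$$\dot x=u,\qquad z=u,\qquad x(t_k)=y_J(k)=w_J(k),\qquad z_J(k)=x(t_k^-)/\varepsilon .$$

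Let $\gamma>T_{\min}^{-1/2}$. Choose a continuous $Q_{11}$ supported in $[0,T_{\min}]$ with integral $-1$ and $\|Q_{11}\|_{L_2}<\gamma$. With $u=Q_{11}\xi$ and $\xi^+=y_J$, we have $\xi=x$ after each jump, and the next value of $z_J$ is zero. Hence (4) holds on this subspace for any scalar $P\in(\|Q_{11}\|_{L_2}^2/\gamma^2,1)$. By Lemmas 1(b) and 2, level $\gamma$ is achieved by an LTI controller for every $\varepsilon$.

Now suppose that controllers of order at most $n_c$ achieve an energy gain at most $\Lambda$ along a sequence $\varepsilon\to0$. The responses $x_\varepsilon(\tau):=x(t_1+\tau)$ to a unit impulse $w_J(1)=1$, taken before the next jump, satisfy

$$x_\varepsilon(0)=1,\qquad\|\dot x_\varepsilon\|_{L_2(0,T_{\max})}\le\Lambda,\qquad|x_\varepsilon|\le\varepsilon\Lambda\ \text{ on }\mathbb T.$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous $f$ with $f(0)=1$ and $f=0$ on $\mathbb T$.

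Each $x_\varepsilon$ is an output of an autonomous linear system of order at most $n_c+1$. All matrices $(f(\tau_0+(i-j)\delta))_{i,j=0}^{n_c+1}$ with arguments in $[0,T_{\max}]$ are thus limits of singular matrices, and hence singular. Let $\tau_*\in(0,T_{\min}]$ be the largest point in the support of $f$. Take $\delta>0$ small and $\tau_0\in(\tau_*-\delta,\tau_*)$ with $f(\tau_0)\ne0$. The matrix is then triangular with nonzero diagonal, a contradiction.

Thus Theorem 5 does not extend to general plants, whatever the order bound and the loss factor.

## 6. Conclusion

Relative to clock-dependent quadratic certificates, $H_\infty$ synthesis of impulsive LTI controllers of free order is a convex problem. For plants of sampled-data type, the order needed to guarantee a finite loss factor grows like $n^3$. With continuous actuation, no order guarantees such a factor.

We have not determined the leading constant in Corollary 8, nor whether the lower bound persists for zero-order-hold systems.

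## Appendix A. Technical Proofs

### Proof of Lemma 1

By scaling the outputs we may assume $\gamma=1$.

**Step 1: From (3) to (4).** Let $P:=\mathcal X(0)$. The inequalities (3) are strict on compact sets. Integrating (3a) and adding (3b) gives, with a uniform $\varepsilon>0$,

$$|x^+|_P^2+\|\hat z\|^2\le|x(0)|_P^2+\|\hat w\|^2-\varepsilon\big(|x(h^-)|^2+\|\hat w\|^2\big).$$

Since $|x(0)|$ is bounded by a fixed multiple of $|x(h^-)|+\|w\|$, we obtain (4).

**Step 2: From (4) to (3).** Replace $\mathcal B,\mathcal D$ by $(\mathcal B\ \ \varepsilon I)$ and $(\mathcal D\ \ 0)$. For small $\varepsilon>0$, (4) persists with a larger $\vartheta<1$. Inputs concentrated near a time $\tau$ show that $\|\mathcal D(\tau)\|\le\vartheta$, so $\mathcal R:=I-\mathcal D^T\mathcal D\succ0$. Consider the Riccati equation

$$\dot{\mathcal X}+\mathcal A^T\mathcal X+\mathcal X\mathcal A+\mathcal C^T\mathcal C+\mathcal K^T\mathcal R\mathcal K=0,\qquad\mathcal K:=\mathcal R^{-1}(\mathcal B^T\mathcal X+\mathcal D^T\mathcal C),\qquad\mathcal X(0)=P .$$

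For $\tau$ in its interval of existence, every vector $x(\tau)$ is the endpoint of a flow trajectory with $w=\mathcal Kx$. Completion of squares gives, with norms taken over $[0,\tau]$,

$$x(\tau)^T\mathcal X(\tau)x(\tau)=|x(0)|_P^2+\|w\|^2-\|z\|^2. \tag{A.1}$$

By (4), with $w$ extended by zero, the right-hand side is positive for $x(\tau)\ne0$. Thus $\mathcal X\succ0$. The inequality $\dot{\mathcal X}\preceq-\mathcal A^T\mathcal X-\mathcal X\mathcal A$ bounds $\mathcal X$ from above, so the solution exists on $[0,T_{\max}]$.

Combining (A.1) for $\tau=h$ with (4) gives (3b). The appended input contributes $\varepsilon^2\mathcal X^2\succ0$ to the Riccati equation. Dropping this term and taking Schur complements gives (3a) for the original system.

**Step 3: Part (b).** Let $P,\vartheta$ satisfy (4) for $\widetilde{\mathcal T}\operatorname{diag}(J,I)$. For $P_\mu:=(JP^{-1}J^T+\mu^2I)^{-1}$ we have

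$$|x|_{P_\mu}^2=\min\{|a|_P^2+|a'|^2:\ x=Ja+\mu a'\}.$$

Take the minimizing $a,a'$. Then $\widetilde{\mathcal T}(x,\hat w)=\widetilde{\mathcal T}(Ja,\hat w)+\mu\widetilde{\mathcal T}(a',0)$. Moreover, $|Ja^+|_{P_\mu}\le|a^+|_P$ for every $a^+$. Hence $\operatorname{diag}(J,I)\widetilde{\mathcal T}$ satisfies (4) with $P_\mu$ and $\vartheta+O(\mu)$. It remains to take $\mu$ small. ∎

### Proof of Theorem 3

**Step 1: Transformation of Parameters.** The interconnection of (7) with $\mathsf Q\in\mathcal Q_p$ is

$$\mathcal T=\begin{pmatrix}\hat A&0&\hat G\\0&0&0\\ \hat H&0&\hat D\end{pmatrix}+\begin{pmatrix}0&\hat B\\ I&0\\0&\hat E\end{pmatrix}\mathsf Q\begin{pmatrix}0&I&0\\ \hat C&0&\hat F\end{pmatrix}.$$

By a Schur complement, (4) holds for a given $P$ and some $\vartheta<1$ if and only if

$$\begin{pmatrix}\operatorname{diag}(P,I)&\bullet\\ \operatorname{diag}(P,I)\,\mathcal T&\operatorname{diag}(P,\gamma^2I)\end{pmatrix} \tag{A.2}$$

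is uniformly positive definite on $\mathbb T$. Write

$$P=\begin{pmatrix}X&U\\ U^T&\bullet\end{pmatrix},\qquad P^{-1}=\begin{pmatrix}Y&V\\ V^T&\bullet\end{pmatrix},\qquad\mathcal Y:=\begin{pmatrix}Y&I\\ V^T&0\end{pmatrix}. \tag{A.3}$$

Then $\mathcal Y^TP=\left(\begin{smallmatrix}I&0\\ X&U\end{smallmatrix}\right)$ and $\mathcal Y^TP\mathcal Y=\mathbf X$. Multiplying out gives $\operatorname{diag}(\mathcal Y^TP,I)\,\mathcal T\operatorname{diag}(\mathcal Y,I)=\mathbf T$, where

$$\begin{pmatrix}\hat K&\hat L\\ \hat M&\hat N\end{pmatrix}=\begin{pmatrix}X\hat AY&0\\0&0\end{pmatrix}+\begin{pmatrix}U&X\hat B\\0&I\end{pmatrix}\mathsf Q\begin{pmatrix}V^T&0\\ \hat CY&I\end{pmatrix}. \tag{A.4}$$

**Step 2: Invariance of (8).** For arbitrary constant matrices $X,Y,U,V$, each operation in (A.4) preserves the form (8).

- The right factor replaces $(\xi,e,e_J)$ by $(V^T\xi,\ e+Ce^{A\cdot}Y\xi,\ e_J+C_Je^{Ah}Y\xi)$. This changes only $Q_{11}$ and $Q_{21}$, which remain continuous.
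- The left factor replaces $\xi^+$ by $U\xi^++XA_J(e^{A\cdot}B*u)(h)+XB_Ju_J$. By associativity of convolution, this has the form of the second line of (8).
- The term $X\hat AY=XA_Je^{Ah}Y$ is absorbed in $Q_{21}$.

If $U$ and $V$ are invertible, the inverses of the two factors have the same structure as the factors. In that case (A.4) is a bijection of $\mathcal Q_n$.

**Step 3: Necessity.** Take $\mathsf Q$ and $P$ from Lemma 2. By appending unused components to $\xi$ that are reset to zero, we may assume $p\ge n$. After a small perturbation of $P$, the matrix $V$ has full row rank, so $\mathcal Y$ has full column rank. A congruence of (A.2) with $\operatorname{diag}(\mathcal Y,I,\mathcal Y,I)$ gives (9).

**Step 4: Sufficiency.** From (9) we get $Y\succ0$ and $W:=X-Y^{-1}\succ0$. Define $P$ by

$$|(x,\xi)|_P^2=|x|_{Y^{-1}}^2+|x-\xi|_W^2. \tag{A.5}$$

It satisfies (A.3) with $U=-W$ and $V=Y$. By Step 2, we can solve (A.4) for $\mathsf Q\in\mathcal Q_n$. Since $\mathcal Y$ is invertible, (9) implies that (A.2) is uniformly positive definite. Now apply Lemma 2. ∎

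### Proof of Theorem 4

**Step 1: Transformation of Parameters.** We use the transformation of Holicki and Scherer (2020). For a closed-loop certificate $\mathcal X$, define $X,Y,U,V,\mathcal Y$ pointwise by (A.3), and set

$$\begin{pmatrix}K\\ M\end{pmatrix}=\begin{pmatrix}XAY+\dot XY+\dot UV^T\\0\end{pmatrix}+\begin{pmatrix}U&XB\\0&I\end{pmatrix}\begin{pmatrix}A^c\\ C^c\end{pmatrix}V^T,$$

$$\begin{pmatrix}K_J&L_J\\ M_J&N_J\end{pmatrix}=\begin{pmatrix}X(0)A_JY&0\\0&0\end{pmatrix}+\begin{pmatrix}U(0)&X(0)B_J\\0&I\end{pmatrix}\begin{pmatrix}A_J^c&B_J^c\\ C_J^c&D_J^c\end{pmatrix}\begin{pmatrix}V^T&0\\ C_JY&I\end{pmatrix}.$$

Differentiating $\mathcal Y^T\mathcal X=\left(\begin{smallmatrix}I&0\\ X&U\end{smallmatrix}\right)$ gives $\mathcal Y^T\dot{\mathcal X}\mathcal Y=\mathbf Z+\left(\begin{smallmatrix}0&\bullet\\ \dot XY+\dot UV^T&0\end{smallmatrix}\right)$. For any controller order, we therefore have

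$$\mathcal Y^T(\dot{\mathcal X}+\mathcal A^T\mathcal X+\mathcal X\mathcal A)\mathcal Y=\mathbf Z+\mathbf A+\mathbf A^T,\qquad\mathcal Y^T\mathcal X\mathcal B=\mathbf B,\qquad\mathcal C\mathcal Y=\mathbf C,$$

$$\operatorname{diag}(\mathcal Y(0)^T\mathcal X(0),I)\begin{pmatrix}\mathcal A_J&\mathcal B_J\\ \mathcal C_J&\mathcal D_J\end{pmatrix}\operatorname{diag}(\mathcal Y,I)=\mathbf T_J .$$

The second block column of the jump transformation does not involve the clock:

$$\begin{pmatrix}L_J\\ N_J\end{pmatrix}=\begin{pmatrix}U(0)&X(0)B_J\\0&I\end{pmatrix}\begin{pmatrix}B_J^c\\ D_J^c\end{pmatrix}. \tag{A.6}$$

**Step 2: Necessity.** Append $n$ decoupled controller states with flow matrix $-I$ and jump matrix $0$. Then $\operatorname{diag}(\mathcal X,I)$ is a certificate. In its inverse, replace the two zero blocks linking $x$ with the new states by $\varepsilon I$. For small $\varepsilon>0$, (3) persists, and $V(\tau)$ has full row rank for every $\tau$. Schur complements and congruences turn (3) into (10). By (A.6), $L_J$ and $N_J$ are constant.

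**Step 3: Sufficiency.** Define $\mathcal X$ pointwise by (A.5), and solve the equations of Step 1 for the controller. This gives a clock-dependent controller of order $n$ whose closed loop has level $\gamma$. By (A.6), its matrices $B_J^c$ and $D_J^c$ are constant.

Since $y$ is absent, each of $x_c(\tau)$, $u(\tau)$ and $x_m(\tau)$ equals a continuous matrix function of $\tau$ times $\xi:=x_c(0)$. Substituting $y_J=e_J+C_Jx_m(h)$ shows that the lifted controller has the form (8). Lemmas 1(a) and 2 yield an LTI controller. ∎

### Proof of Lemma 6

By scaling we may assume $\vartheta=1$. For $s\in[-1,1]$ and $r:=\sqrt{1-s^2}$, let

$$\Omega(s):=\begin{pmatrix}-\kappa sr^2&-2\kappa s^2r&r\\ -2\kappa s^2r&\kappa s(3-4s^2)&s/2\\ r&s/2&\kappa s\end{pmatrix}.$$

The vector $(s/2,-r,0)$ is an eigenvector with eigenvalue $3\kappa s(1-s^2)\in[-1,1]$. Its orthogonal complement is spanned by $f_1=(r,s/2,0)$ and $f_2=(0,0,1)$, and

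$$\Omega f_1=-\kappa sf_1+(1-\kappa^2s^2)f_2,\qquad\Omega f_2=f_1+\kappa sf_2 .$$

The other two eigenvalues are thus $\pm1$. Since $\Omega(s)$ is symmetric, $\|\Omega(s)\|=1$.

Let $d$ map $\mathcal H_1$ into $\mathcal H_2$. The operator $\mathsf S:=\left(\begin{smallmatrix}0&d^*\\ d&0\end{smallmatrix}\right)$ is a self-adjoint contraction on $\mathcal H_1\oplus\mathcal H_2$. By the spectral theorem, $\Omega(\mathsf S)$ is a contraction.

Since $b^*b\preceq I-d^*d$ and $cc^*\preceq I-dd^*$, there are contractions $\beta,\beta'$ with $b=\beta(I-d^*d)^{1/2}$ and $c=(I-dd^*)^{1/2}\beta'$. Apply $\Omega(\mathsf S)$ to $(\beta'\eta_1,v_2,v)$, where $\beta'\eta_1\in\mathcal H_2$ and $v_2,v\in\mathcal H_1$. The result is

$$\big((I-d^*d)^{1/2}(v-\kappa q),\ o_2,\ o_3\big).$$

Applying $\beta$ to the first component proves the claim. ∎

### Proof of Theorem 5

We may assume $\gamma=1$, and we keep $\kappa=\sqrt3/2$. Since $u$ is absent, $e_J=y_J$. Step 4 in the proof of Theorem 3 provides $X,Y$ with $W=X-Y^{-1}\succ0$ and a law $(\xi^+,u_J)=Q_{21}(h)\xi+R_Jy_J$ such that

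$$\|S\|^2+|x^+-\xi^+|_W^2\le\vartheta^2\big(|x|_{Y^{-1}}^2+|x-\xi|_W^2+\|\hat w\|^2\big). \tag{A.7}$$

Here $S=S(x,\hat w,u_J):=(Y^{-1/2}x^+,z_J,z)$.

**Step 1: Definition of $b,c,d$.** The subspace $\mathcal U$ of all vectors $S(0,0,u_J)=(Y^{-1/2}B_Ju_J,E_Ju_J,0)$ does not depend on $h$. Let $\Pi$ be the orthogonal projection onto $\mathcal U^\perp$. Then $S_0(x,\hat w):=\Pi S$ does not depend on $u_J$, and

$$S_0(x,\hat w)=\big(\Theta x(h^-)+\Delta w_J,\ z\big) \tag{A.8}$$

with constant matrices $\Theta,\Delta$. With $\Gamma:=(Y-X^{-1})^{1/2}$ and $v=(\eta,\hat w)$, define

$$c\eta_1:=S_0(\Gamma\eta_1,0),\qquad dv:=S_0(X^{-1/2}\eta,\hat w),\qquad bv:=\big((I-\Pi)S,\ W^{1/2}(x^+-\xi^+)\big).$$

In the definition of $b$ we take $x=X^{-1/2}\eta$ and $(\xi^+,u_J)=R_Jy_J$. Note that $bv\in\mathcal U\times\mathbb R^n$ is an $h$-independent linear function of $(x(h^-),w_J)$.

Setting $\xi=0$ in (A.7) gives $\|\binom bd\|\le\vartheta$. Setting $\xi=x$ and using $\Gamma^2+X^{-1}=Y$ gives $\|(c\ \ d)\|\le\vartheta$.

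**Step 2: A New Certificate.** Let $W':=W+\frac14Y^{-1}=X-\kappa^2Y^{-1}$ and

$$\mathcal V(x,\xi):=\kappa^2|x|_{Y^{-1}}^2+|x-\xi|_{W'}^2 .$$

With $\bar x:=X^{-1}W'\xi$, completing the square in $x$ gives

$$\mathcal V(x,\xi)=|x-\bar x|_X^2+|\kappa\bar x|^2_{(\Gamma^2+X^{-1}/4)^{-1}} .$$

Let $(\eta_1,\eta_2)$ be the minimum-norm solution of $\kappa\bar x=\Gamma\eta_1+\frac12X^{-1/2}\eta_2$. It is a fixed linear function of $\xi$. For $v:=(X^{1/2}(x-\bar x),\hat w)$ and $v_2:=(\eta_2,0)$, we get

$$\mathcal V(x,\xi)+\|\hat w\|^2=|\eta_1|^2+\|v_2\|^2+\|v\|^2. \tag{A.9}$$

Define $q,o_1,o_2,o_3$ as in Lemma 6. The vector $q$ depends only on $\xi$ and $h$. Since $\Pi S=S_0(\bar x,0)+dv$, we have

$$o_3=\kappa\Pi S,\qquad o_2=\tfrac12\Pi S+f,\qquad\text{where }f:=d(3\kappa v_2-2\kappa q)-\tfrac12S_0(\bar x,0).$$

**Step 3: A New Control Law.** Put $(\xi_a,u_J):=R_J(y_J-C_Je^{Ah}\bar x)+\delta$, with $\delta$ to be chosen. Then $\big((I-\Pi)S,\,W^{1/2}(x^+-\xi_a)\big)$ is the sum of $bv$, a fixed linear function of $e^{Ah}\bar x$, and a fixed linear function of $\delta$. The last function maps onto $\mathcal U\times\mathbb R^n$. We can thus choose $\delta$ as a fixed linear function of $e^{Ah}\bar x$ and $bq$ such that

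$$\big((I-\Pi)S,\ W^{1/2}(x^+-\xi_a)\big)=o_1 .$$

Let $f^{(1)}\in\mathbb R^n$ be the first block of $f$, and put $\xi_b:=-2Y^{1/2}f^{(1)}$. Then $\frac12Y^{-1/2}(x^+-\xi_b)$ is the first block of $\frac12S+f=\frac12(I-\Pi)S+o_2$. The two summands on the right are orthogonal, so

$$\tfrac14|x^+-\xi_b|_{Y^{-1}}^2\le\tfrac14\|(I-\Pi)S\|^2+\|o_2\|^2 .$$

Finally, let $\xi^+:=(W')^{-1}(W\xi_a+\frac14Y^{-1}\xi_b)$. Completing the square shows that

$$|x^+-\xi^+|_{W'}^2\le|x^+-\xi_a|_W^2+\tfrac14|x^+-\xi_b|_{Y^{-1}}^2 .$$

Using $\kappa^2+\frac14=1$, Lemma 6 and (A.9), we conclude that

$$\mathcal V(x^+,\xi^+)+\kappa^2\|\hat z\|^2=\kappa^2\|S\|^2+|x^+-\xi^+|_{W'}^2\le\sum_{i=1}^3\|o_i\|^2\le\vartheta^2\big(\mathcal V(x,\xi)+\|\hat w\|^2\big).$$

The new closed loop is therefore $(1/\kappa)$-contractive. The pair $(\xi^+,u_J)$ is a fixed linear function of $y_J$, $e^{Ah}\bar x$, $bq$ and the first blocks of $dq$ and $dv_2$.

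**Step 4: Realization.** Let $\psi(\tau):=e^{A\tau}(\Gamma\eta_1+2X^{-1/2}\eta_2)$. By (A.8), $c\eta_1+2dv_2=(\Theta\psi(h),H\psi)$. Computing the adjoint of $d$ gives

$$\vartheta^2q=\big(X^{-1/2}p(0),\ G^Tp+D^TH\psi,\ \Delta^T\Theta\psi(h)\big),$$

where $-\dot p=A^Tp+H^TH\psi$ and $p(h)=\Theta^T\Theta\psi(h)$. Define $\Sigma$ and $\phi$, which do not depend on $h$, by

$$\dot\Sigma=A\Sigma+\Sigma A^T+GG^T,\quad\Sigma(0)=X^{-1},\qquad\dot\phi=A\phi+(\Sigma H^T+GD^T)H\psi,\quad\phi(0)=0 .$$

Differentiation shows that $\Sigma p+\phi$ is the plant trajectory generated by the argument $\vartheta^2q$ of $b$ and $d$. Its endpoint is $\Sigma(h)\Theta^T\Theta\psi(h)+\phi(h)$. Hence $bq$ and the first block of $dq$ are fixed linear functions of $\zeta(h)$, where

$$\zeta(\tau):=\Big(e^{A\tau}\bar x,\ \psi(\tau),\ \phi(\tau),\ \big(\Sigma_{ij}(\tau)\psi(\tau)\big)_{i\le j}\Big).$$

The same holds for the first block of $dv_2$, because $\frac32e^{Ah}X^{-1/2}\eta_2=\psi(h)-\kappa e^{Ah}\bar x$.

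By the product rule, $\dot\zeta=A^c\zeta$ for a constant matrix $A^c$. Moreover, $\zeta(0)=J_0\xi$ for a constant matrix $J_0$. Consider the LTI controller with flow matrix $A^c$ that, at each jump, computes $(\xi^+,u_J)$ from its state and $y_J$ as in Step 3, and resets its state to $J_0\xi^+$. Its order is

$$3n+n\cdot\frac{n(n+1)}2=\frac{n(n^2+n+6)}2.$$

By Lemma 1 with $J=\operatorname{diag}(I,J_0)$, it achieves level $1/\kappa=2/\sqrt3$. ∎

### Proof of Theorem 7

The integers $m_i:=m+i-1$, $i=1,2,3$, are pairwise coprime. Let $\bar m:=m_1m_2m_3$. We describe a dwell time $h\in\mathbb T$ by

$$\sigma:=(2\bar m-2)\,\frac{h-T_{\min}}{T_{\max}-T_{\min}} .$$

**Step 1: Construction of the Plant.** For $l=0,\dots,m_i-1$, consider the Fejér kernels

$$F_{i,l}(\sigma):=\frac{\sin^2(\pi\sigma)}{m_i^2\sin^2(\pi(\sigma-l)/m_i)} .$$

They are trigonometric polynomials of degree $m_i-1$ in $2\pi\sigma/m_i$, and their sum over $l$ is one. Each is at least $\ell(\sigma):=\sin^2(\pi\sigma)/m_3^2$. Thus $g_i:=1-2F_{i,0}$ satisfies $|g_i|\le1-2\ell$. At an integer $j$, we have $g_i(j)=-1$ if $m_i$ divides $j$, and $g_i(j)=1$ otherwise.

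For an integer $\nu\ge17$, put $s:=\nu^{-1/2}$ and $r:=1-1/\nu$. Then $s<\frac14$ and $\rho:=\sqrt{r^2+s^2}<1$. The plant propagates three scalars from one jump to the next by

$$a^+=rg_1a+\ell\omega+u_J,\quad b^+=sg_3a+rg_2b,\quad\omega^+=\tfrac12w_J,\quad y_J=b^+,\quad z_J=\ell b. \tag{A.10}$$

All functions are evaluated at the current $\sigma$.

To write this as (5), generate each of the products $g_1a$, $g_2b$, $g_3a$, $\ell b$, $\ell\omega$ by an autonomous LTI block. At each jump, the block is reset to a fixed vector times the new value of its scalar. The orders of the blocks are $2m_1-1$, $2m_2-1$, $2m_3-1$, $3$ and $3$. They add up to $n=6m+9$.

**Step 2: Proof of (a).** The controller knows $b$ from the previous measurement. The law $u_J=-sg_1g_2g_3b$ is realized in the same way, by an LTI block that is reset to a fixed vector times $y_J$. It maps $(a,b)$ to $(a^+,b^+)$ through

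$$O(g_1,g_2,g_3)=\begin{pmatrix}rg_1&-sg_1g_2g_3\\ sg_3&rg_2\end{pmatrix}.$$

Similar recursions underlie the Rudin–Shapiro polynomials and the construction of Fournier (1974).

For arguments in $\{\pm1\}^3$, the columns of $O$ are orthogonal and have length $\rho$. Since $O$ is affine in each argument, $\|O\|\le\rho$ on $[-1,1]^3$. Write $g_i=(1-2\ell)g_i'$ with $|g_i'|\le1$. Then $O(g_1,g_2,g_3)$ differs from $(1-2\ell)O(g_1',g_2',g_3')$ in one entry, by at most $4s\ell$. The map $(a,b,\omega)\mapsto(a^+,b^+,z_J)$ therefore has norm at most

$$(1-2\ell)\rho+4s\ell+\ell\le\max\{\rho,\ 2s+\tfrac12\}<1 .$$

Together with $\omega^+=w_J/2$, this gives (4) with $P=I$ and $\gamma=1$. The closed-loop state after each jump is a fixed linear function of $(a,b,\omega)$, so Lemma 1 proves (a).

**Step 3: A Function that Small Controllers Cannot Generate.** Fix an LTI controller with $n+n_c<\bar m$, and let $\mathcal A=\operatorname{diag}(A,A^c)$. Let $\mathcal F$ be the span of the entries of $e^{\mathcal Ah}$, viewed as functions of $\sigma\in\mathbb G:=\{0,\dots,2\bar m-2\}$. By construction, $g_2\in\mathcal F$.

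By the Cayley–Hamilton theorem, every $f\in\mathcal F$ obeys a linear recurrence of order $n+n_c$. Its Hankel matrix $(f(i+j))_{i,j=0}^{\bar m-1}$ is therefore singular.

The Hankel matrix of $g:=g_1g_2g_3$ is invertible. Indeed, by the Chinese remainder theorem it equals, up to row and column permutations, the Kronecker product of the matrices $\mathbf 1\mathbf 1^T-2I_{m_i}$. These are invertible because $m_i\ne2$. Since singular matrices form a closed set, there is a $\delta_0>0$, depending only on $m$, with $\|g-f\|_\infty\ge\delta_0$ for all $f\in\mathcal F$.

All eight sign patterns of $(g_1,g_2,g_3)$ occur on $\mathbb G$. Fix a probability measure on $\mathbb G$ that gives mass $\frac18$ to each pattern and mass at least $p_0>0$ to each point. Then

$$\mathbb E[g_3g_1]=\mathbb E[g_3g_2]=0. \tag{A.11}$$

Let $f$ be the orthogonal projection of $g$ onto $\mathcal F$ for this measure, and put $\varphi:=(g-f)/\|g-f\|_\infty$. Then

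$$|\varphi|\le1,\qquad\varphi\perp\mathcal F,\qquad\mathbb E[g\varphi]=\frac{\mathbb E[(g-f)^2]}{\|g-f\|_\infty}\ge p_0\delta_0. \tag{A.12}$$

The constant $p_0\delta_0$ depends neither on $\nu$ nor on the controller.

**Step 4: The Closed-Loop Response.** Start from rest and apply a unit impulse $w_J(1)=1$. After $t_1$, use the dwell times $\frac12,\sigma_1,\dots,\sigma_\nu,\frac12$ with $\sigma_l\in\mathbb G$.

The first interval leads to $a=1/(2m_3^2)$, $b=\omega=0$ and $x_c=0$. The last one produces $z_J=b/m_3^2$. Let $T(\sigma_1,\dots,\sigma_\nu)$ be the value of $b$ after the $\nu$ middle steps if these start from $a=1$. The energy gain is at least $\max|T|/(2m_3^4)$.

The function $T$ has two properties.

1. As a function of any single $\sigma_l$, it belongs to $\mathcal F$. This holds because the corresponding flow matrix $e^{\mathcal Ah}$ occurs exactly once in the closed-loop transition matrix.

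2. With $\chi_k:=\prod_{l<k}g_1(\sigma_l)\cdot g_3(\sigma_k)\cdot\prod_{l>k}g_2(\sigma_l)$, we have
$$T=sr^{\nu-1}\sum_{k=1}^\nu\chi_k+\sum_{i<j}g_3(\sigma_i)g_3(\sigma_j)\,T_{ij},$$
where $T_{ij}$ depends on neither $\sigma_i$ nor $\sigma_j$.

For the second property, expand the closed-loop recursion into paths from $a$ to $b$. The paths that avoid the controller give the first sum. By (A.10), a path can get from $a$ to $b$ or to $y_J$ only in a step whose entire dependence on $\sigma$ is the factor $g_3$. The controller acts only on $a^+$. A path through the controller therefore contains one such step before it reaches $y_J$, and a strictly later one after it returns to $a$.

**Step 5: A Riesz Product.** Let $\sigma_1,\dots,\sigma_\nu$ be independent with the distribution from Step 3. Define $\tilde\chi_k$ by replacing the factor $g_3(\sigma_k)$ in $\chi_k$ with $(g_1g_2\varphi)(\sigma_k)$. For $I\subseteq\{1,\dots,\nu\}$, put $\tilde\chi_I:=\prod_{k\in I}\tilde\chi_k$, and let

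$$\Phi_{\rm o}:=\sum_{|I|\text{ odd}}\tilde\chi_I,\qquad\Phi_{\rm e}:=\sum_{|I|\text{ even}}\tilde\chi_I .$$

Since $\Phi_{\rm e}\pm\Phi_{\rm o}=\prod_k(1\pm\tilde\chi_k)\ge0$, we have $|\Phi_{\rm o}|\le\Phi_{\rm e}$. We now use $g_i^2=1$ on $\mathbb G$ and distinguish three cases.

- Let $|I|\ge2$ be even, with smallest element $l$. Then $\tilde\chi_I$ depends on $\sigma_l$ through the factor $(g_1g_2\varphi)g_1^{|I|-1}=g_2\varphi$. This has mean zero because $g_2\in\mathcal F$. Hence $\mathbb E|\Phi_{\rm o}|\le\mathbb E\Phi_{\rm e}=1$.
- Let $|I|\ge3$ be odd, with second smallest element $l$. Then $\tilde\chi_I$ depends on $\sigma_l$ through the factor $g_2(g_1g_2\varphi)g_1^{|I|-2}=\varphi$. Property 1 and (A.12) give $\mathbb E[T\tilde\chi_I]=0$.
- Let $I=\{k\}$. Every term in property 2 other than $\chi_k$ depends on some $\sigma_j$, $j\ne k$, only through the factor $g_3(\sigma_j)$. In this variable, $\tilde\chi_k$ contributes $g_1$ or $g_2$. By (A.11), $\mathbb E[T\tilde\chi_k]=sr^{\nu-1}\mathbb E[g\varphi]$.

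Combining the three cases with (A.12) and $r^{\nu-1}\ge1/e$, we obtain

$$\max|T|\ \ge\ \mathbb E[T\Phi_{\rm o}]\ =\ \nu\,s\,r^{\nu-1}\,\mathbb E[g\varphi]\ \ge\ \frac{p_0\delta_0}{e}\sqrt\nu .$$

The plant order does not depend on $\nu$. Choosing $\nu$ large enough proves (b). ∎
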